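# Simulating Normalizing Constants of Ising Models: A Phase Transition in the Error of Optimal Path Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelman and Meng showed that, when arbitrary intermediate densities are allowed, path sampling with $n$ independent draws can estimate a log ratio of normalizing constants with variance at most $\pi^2/n$. This paper asks how much of that gain survives when the path must stay inside a spatial model. We consider nearest-neighbor Ising models with site-dependent parameters on a torus with $N$ sites in dimension $d\ge2$. The endpoints are zero-field ferromagnets at fixed inverse temperatures $\beta_0<\beta_1$. Every translation-invariant path has error (standard deviation times $\sqrt n$) of order at least $N^{1/2}$. The optimal error is much smaller, and its exponent depends on the phase. If $\beta_0$ exceeds the critical value, the order is exactly $N^{1/(d+2)}$. If $\beta_0$ is below it, the order is $N^{1/(d+1)}$, up to a logarithmic factor. If $\beta_0$ is critical and $d=2$, it is $N^{1/4}$, again up to a logarithmic factor. The short paths depend on unknown constants, and we do not claim that they can be sampled efficiently.

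*Key words and phrases:* Correlation inequalities, Markov random field, random-cluster model, Rao distance, thermodynamic integration, thermodynamic length.

## 1. THE NEED FOR OPTIMAL PATHS WITHIN A MODEL

Likelihood inference for a Markov random field requires ratios of normalizing constants that can rarely be calculated directly. Path sampling, or thermodynamic integration, estimates the log of such a ratio by averaging a score along a path of densities. Its accuracy depends on the path, and it is natural to ask how accurate the best path can be.

Gelman and Meng (1998, Sections 4.2–4.4) posed this question in two forms. Over all densities they found the optimal path explicitly. Its variance is at most $\pi^2/n$ however distant the endpoints, and they doubted that this could be achieved. Within a given parametric family the question becomes a difficult geodesic problem. Their solution for two normal densities showed that a large gain can come from varying a parameter on which the endpoints agree.

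A spatial model on $N$ sites offers many such parameters, because the intermediate densities need not be homogeneous. Most work on sample sizes varies only the temperature. The resulting bounds are of order $N$ up to logarithms (Štefankovič, Vempala and Vigoda, 2009), and they are known to be optimal in a one-parameter oracle model (Kolmogorov, 2018; Guo et al., 2026). Rotskoff and Crooks (2015) computed geodesics numerically for a related metric on the two-parameter Ising family.

The closest work we know is that of Rolandi, Abiuso and Perarnau-Llobet (2023), who studied the same length as a measure of dissipation. On a $d$-dimensional pyramid with short-range interactions, they froze independent spins one layer at a time, at a bounded cost per layer. This gives a path of length $O(N^{1/d})$, an improvement on $N^{1/2}$ when $d\ge3$. Our single switch in Section 3.2 is an adaptation of their device.

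We have three aims. The first is to state the optimal exponent between two temperatures and to show that it changes at the critical point (Section 2). The second is to construct the paths (Section 3). The main idea is that long-range order can synchronize many disconnected switches, so that the path need not pay to connect them. The third is to prove lower bounds for all paths in the family, which show in particular that this saving is unavailable throughout the disordered phase (Section 4). The longer calculations are in the Appendix.

## 2. A GENERAL FRAMEWORK AND THE MAIN RESULT

### 2.1 Monte Carlo Error as a Distance

The sites form the torus $(\mathbb Z/L\mathbb Z)^d$, with $d\ge2$ and $N=L^d$. For $\omega\in\{-1,1\}^N$ let

$$
q(\omega|\theta)=\exp\Big(\theta_\emptyset+\sum_v\theta_v\omega_v+\sum_{uv}\theta_{uv}\omega_u\omega_v\Big),\tag{1}
$$

where the last sum is over nearest-neighbor edges. The *fields* $\theta_v$ and *couplings* $\theta_{uv}$ are arbitrary real numbers, and $z(\theta)$ is the normalizing constant. We write $P_\beta$ for the distribution with zero fields and all couplings equal to $\beta$, and $\beta_c$ for the critical value on $\mathbb Z^d$.

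Given a Lipschitz path $\theta(t)$, $0\le t\le1$, put $U=\frac{d}{dt}\log q(\omega|\theta(t))$. The estimator $\hat\lambda$ of $\lambda=\log[z(\theta(1))/z(\theta(0))]$ averages $U$ over $n$ independent draws. In each draw $t$ is uniform and $\omega$ comes from the model at $\theta(t)$. As in Gelman and Meng (1998, Section 4.3),

$$
n\operatorname{var}(\hat\lambda)=\int_0^1\operatorname{var}_t(U)\,dt+\int_0^1\Big[\frac{d}{dt}\log z(\theta(t))-\lambda\Big]^2dt.
$$

This is at least the square of the *length* $\int_0^1\operatorname{sd}_t(U)\,dt$. Equality holds if we travel at constant speed and choose $\theta_\emptyset(t)$ to make $\log z$ linear. Hence the infimum of the *error* $[n\operatorname{var}(\hat\lambda)]^{1/2}$ over paths from $P$ to $P'$ is the Rao distance within the family (1). We denote it by $D(P,P')$.

Two elementary remarks will be useful. First, in a one-parameter exponential family with log normalizing constant $\psi(h)$, the length over $[a,b]$ is

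$$
\int_a^b\sqrt{\psi''(h)}\,dh\le\big[(b-a)\{\psi'(b)-\psi'(a)\}\big]^{1/2}.\tag{2}
$$

Second, for fixed $L$ the distance $D$ extends continuously to the closure of the family. To see this, let $P$ and $P'$ be within $1/2$ in total variation, and put $f_t=P^{(1-t)/2}P'^{\,t/2}$. Each coordinate of $f_t$ is monotone in $t$, and $\|f_t\|_2^2\ge1/2$. The length of the geometric path is twice the Euclidean length of $f_t/\|f_t\|_2$, so

$$
D(P,P')\le2\sqrt2\sum_\omega\big|\sqrt{P(\omega)}-\sqrt{P'(\omega)}\big|.
$$

We may therefore use models with infinite parameters as intermediate points in the triangle inequality.

### 2.2 The Optimal Error

Throughout, $L$ is sufficiently large. Positive constants $c$ and $C$ may depend on $d$ and on the fixed model parameters, but not on $L$.

**THEOREM 1.** *Fix $d\ge2$ and $0\le\beta_0<\beta_1<\infty$, and let $D=D(P_{\beta_0},P_{\beta_1})$.*

*(a) If $\beta_0>\beta_c$, then $cN^{1/(d+2)}\le D\le CN^{1/(d+2)}$.*

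*(b) If $\beta_0<\beta_c$, then $c(N/\log N)^{1/(d+1)}\le D\le CN^{1/(d+1)}$.*

*(c) If $\beta_0=\beta_c$ and $d=2$, then $cN^{1/4}\le D\le CN^{1/4}\log N$.*

*In every case, a path of translation-invariant models has error at least $cN^{1/2}$.*

In two dimensions the theorem gives the exponent for every pair of distinct temperatures; see Table 1.

TABLE 1. *Errors of path sampling from $P_{\beta_0}$ to $P_{\beta_1}$ when $d=2$*

| Path | Order of the error |
|---|---|
| Geometric, or any translation-invariant path | at least $N^{1/2}$ |
| Optimal in (1), $\beta_0<\beta_c$ | $N^{1/3}$, up to a logarithmic factor |
| Optimal in (1), $\beta_0=\beta_c$ | $N^{1/4}$, up to a logarithmic factor |
| Optimal in (1), $\beta_0>\beta_c$ | $N^{1/4}$ |
| Optimal among all densities | at most $\pi$ |

### 2.3 Known Facts About Ferromagnets

A *ferromagnet* has nonnegative couplings. We allow infinite couplings, which force neighbors to agree. Let $\Lambda_k(x)=x+[-k,k]^d$. Distances are graph distances unless stated otherwise.

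**(F1)** In a zero-field ferromagnet, products of spins have nonnegative means and covariances (the Griffiths inequalities; see Friedli and Velenik, 2017, Chapter 3). Consequently correlations increase with the couplings, and the two constant patterns are the most probable patterns on any set of sites.

**(F2)** A zero-field ferromagnet can be generated by drawing open edges from its random-cluster measure $\phi$ and giving the open clusters independent fair signs. The measure $\phi$ increases stochastically with the couplings. Its conditional law in a box, given the other edges, is a random-cluster measure that dominates the one with free boundary (Grimmett, 2006, Chapters 1–4).

**(F3)** Call $\Lambda_k$ *good* if its edges contain an open cluster that touches all faces and includes every open path in $\Lambda_k$ of sup-norm diameter at least $k$. Let $d\ge3$ and $\beta>\beta_c$. Under the random-cluster measure on $\Lambda_{2k}$ with any boundary condition, $\Lambda_k$ is good with probability at least $1-Ce^{-ck}$ (Pisztora, 1996; Bodineau, 2005; see also Duminil-Copin, Goswami and Raoufi, 2020).

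**(F4)** Let $d=2$ and $\beta_c<\beta\le\beta_c+1$, and suppose all couplings in $\Lambda_k$ are at least $\beta$. A *dual path* moves between faces across closed edges. Under any boundary condition, a dual path runs from within distance 2 of the center to the boundary with probability at most $Cke^{-(\beta-\beta_c)k}$, where $C$ is absolute.

To obtain this form, use duality to bound the probability by boundedly many plus-boundary magnetizations at the dual value $\beta^*<\beta_c$. By concavity in the boundary field (Griffiths, Hurst and Sherman, 1970), each is at most a constant times a sum of two-point functions to the boundary. The exact correlation length bounds these by $e^{-2(\beta-\beta^*)\|x\|_\infty}$ (Onsager, 1944; Beffara and Duminil-Copin, 2012).

**(F5)** For $d=2$, the log normalizing constant of $P_\beta$ is $Nf(\beta)+O(L)$, uniformly for bounded $\beta$. Here $f'=2u$, where $u(\beta)$ is the infinite-volume nearest-neighbor correlation. Onsager's (1944) formula gives

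$$
|u(\beta)-u(\beta_c)|\le C|\beta-\beta_c|\log(2/|\beta-\beta_c|),\qquad0\le\beta\le\beta_c+1.
$$

**(F6)** In a finite ferromagnet with arbitrary fields, $\operatorname{cov}(\omega_x,\omega_v)$ is at most its zero-field value (Ding, Song and Sun, 2023). For $\beta<\beta_c$, the zero-field correlations on $\mathbb Z^d$ have a finite sum $\chi(\beta)$ over $v$ (Aizenman, Barsky and Fernández, 1987).

## 3. A CONSTRUCTION OF SHORT PATHS

We join each endpoint to the point mass $\Delta_+$ at the all-plus configuration. For a set of sites $S$, let $P_S^\pm$ be $P$ conditioned on $\omega=\pm1$ throughout $S$.

### 3.1 Pinning a Set of Sites

**LEMMA 1.** *If the fields and couplings of $P$ are bounded by a constant, then $D(P,P_S^+)\le C\sqrt{|S|}$.*

PROOF. Let $X$ count the minus spins in $S$. Tilt $P$ by $e^{hX}$, with $h$ decreasing from $0$ to $-\infty$, and put $\psi(h)=\log[Ee^{hX}/P(X=0)]\ge0$. Flipping $j$ spins changes $\log q$ by at most $Cj$, so $\psi(h)\le C|S|e^h$ for all real $h$. By convexity, $0\le\psi'(h)\le\psi(h+1)$. Thus (2) bounds the length over $[-j-1,-j]$ by $C\sqrt{|S|}e^{-j/2}$, and we sum over $j\ge0$. □

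### 3.2 A Single Switch

Let $S_1,\dots,S_M$ be connected sets, and let $S_i'$ consist of $S_i$ and its neighbors. Assume that the $S_i'$ are disjoint, and write $S$ and $S'$ for the two unions. For $A\subset[M]=\{1,\dots,M\}$, define

$$
\Omega_A=\{\omega=-1\text{ on }S_i'\text{ for }i\in A,\quad\omega=+1\text{ on }S_i\text{ for }i\notin A\}.
$$

The union of these disjoint events is the zero set of the nonnegative function

$$
Y(\omega)=\sum_i\Big[\sum_{uv\subset S_i}(1-\omega_u\omega_v)+\sum_{uv:\,u\in S_i,\,v\notin S_i}(1-\omega_u)(1+\omega_v)\Big],
$$

which involves only fields and nearest-neighbor couplings. Given a model $P$ and numbers $y_i>0$, define a distribution on $\{Y=0\}$ by

$$
Q_h(\omega)\propto P(\omega)\prod_{i\in A}(e^h/y_i),\qquad\omega\in\Omega_A.\tag{3}
$$

The product can be produced by a field at one site of each $S_i$. The restriction to $\{Y=0\}$ is the limit of multiplication by $e^{-\mu Y}$ as $\mu\to\infty$, and lengths over bounded intervals of $h$ converge in this limit. As $h$ runs over the real line, $Q_h$ moves from $P_S^+$ to $P_{S'}^-$. Hence

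$$
D(P_S^+,P_{S'}^-)\le\int_{-\infty}^\infty\operatorname{sd}_{Q_h}(|A|)\,dh.\tag{4}
$$

The same construction works with the signs exchanged.

When $M=1$ the integral is $\int_0^1[p(1-p)]^{-1/2}dp=\pi$. A connected pinned set can therefore gain a whole layer at cost $\pi$, changing sign as it does so. Taking $S$ to be the entire torus shows that a final change of sign also costs at most $\pi$.

To use this, take an odd integer $R$ with $3\le R\le L/10$. Let the *centers* $x_1,\dots,x_M$ be the sites with all coordinates in $\{0,R,\dots,(\lfloor L/R\rfloor-1)R\}$. Order them so that consecutive centers differ by $R$ in a single coordinate. Then $M\le N/R^d$, and every site is within sup-distance $R$ of a center.

The segments between consecutive centers form a connected set of at most $MR$ sites. Pinning this set and making at most $dR+1$ switches gives

$$
D(P_\beta,\Delta_+)\le C(\sqrt{MR}+R).\tag{5}
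$$

Choosing $R$ of order $N^{1/(d+1)}$ proves the upper bound in Theorem 1(b).

### 3.3 From One Switch to Many

The segments in (5) serve only to make all parts of the pinned set change sign together. In an ordered phase, we might hope that the surrounding spins will do this for us.

The difficulty is that (3) breaks the symmetry between plus and minus. Small imbalances in the $y_i$ could add up and make different regions switch at different values of $h$. The Griffiths inequalities turn out to supply weights that prevent this.

In a random-cluster configuration, link $i$ and $j$ if an open path joins $S_i$ to $S_j$. Let $K$ be the number of resulting connected classes in $[M]$.

**LEMMA 2.** *Let $P$ be a zero-field ferromagnet with finite couplings, and let $m=\max_i|S_i'|$. If $E_\phi2^{K-1}\le e^{M\varepsilon}$ for some $0<\varepsilon\le1$, then*

$$
D(P_S^\pm,P_{S'}^\mp)\le C\big[1+\sqrt{M\varepsilon}\,\log(2m/\varepsilon)\big],
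$$

*where $C$ is an absolute constant.*

The proof is in Section A.1. Roughly, $M\varepsilon$ is the number of switches that fail to follow the others, and only these are paid for separately.

### 3.4 The Ordered Phase

Let $S_i$ be the ball of radius $r\le(R-3)/2$ about $x_i$. For $i<M$, let $G_i$ be the event that no open path in $\Lambda_{4R}(x_i)$ joins $S_i$ to $S_{i+1}$. We need a bound of the form

$$
\phi\big(G_i\mid\text{edges outside }\Lambda_{4R}(x_i)\big)\le\eta\quad\text{for all }i<M.\tag{6}
$$

**LEMMA 3.** *Condition (6) implies $E_\phi2^{K-1}\le e^{CM\eta}$. For $P_\beta$ with $\beta>\beta_c$, it holds with $\eta=Ce^{-cr}$.*

See Section A.2 for the proof. Now pin only the centers, at cost $C\sqrt M$. Apply Lemma 2 for $r=0,1,\dots,(R-3)/2$, with $\varepsilon=\min(1,Ce^{-cr})$ and $m\le(2r+3)^d$. The total cost is at most

$$
C\sum_r\big[1+\sqrt M\,(1+r)e^{-cr/2}\big]\le C(R+\sqrt M).
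$$

The balls now have radius $(R-1)/2$, so their union is connected. At most $dR+1$ single switches complete the path, and

$$
D(P_\beta,\Delta_+)\le C(\sqrt M+R),\qquad\beta>\beta_c.\tag{7}
$$

Choosing $R$ of order $N^{1/(d+2)}$ proves the upper bound in Theorem 1(a).

### 3.5 The Planar Critical Point

At $\beta_c$ there is no long-range order, but in two dimensions enough of it can be created cheaply. Let $R$ be an odd integer nearest to $N^{1/4}\log N$, and put $\ell=\lceil50\log N\rceil$. For an edge $e$, let $\rho(e)$ be the least sup-distance from one of its endpoints to a center. Let $P^*$ have zero fields and couplings

$$
\beta_c+a_e,\qquad a_e=\frac{\ell}{\ell+\rho(e)}.
$$

**LEMMA 4.** *For $P^*$ and $r\ge\ell$, condition (6) holds with $\eta=N^{-3}$. Moreover, $D(P_{\beta_c},P^*)\le C\sqrt M\log^2N$.*

This is proved in Section A.3. We move to $P^*$ and pin the balls of radius $\ell$, at a further cost $C\ell\sqrt M$. We then proceed as in Section 3.4 with $\varepsilon=N^{-2}$, so that each layer has bounded cost. Thus

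$$
D(P_{\beta_c},\Delta_+)\le C(\sqrt M\log^2N+R)\le CN^{1/4}\log N.
$$

Together with (7) for $\beta_1$, this proves the upper bound in Theorem 1(c).

## 4. A THEORETICAL LIMIT FOR ALL PATHS

### 4.1 A Bound at Every Temperature

Take any path from $P_{\beta_0}$ to $P_{\beta_1}$ and parameterize it by length. Then $0\le t\le T$, and $\operatorname{var}_t(U)=1$ for almost every $t$. Write $\Pr_t$ for probability at time $t$. For any event $F$,

$$
\Big|\frac{d}{dt}\Pr\nolimits_t(F)\Big|=|\operatorname{cov}_t(1_F,U)|\le\tfrac12.\tag{8}
$$

Let $\theta^v$ be the vector consisting of the field at $v$ and the couplings incident to $v$. Fix $0<\delta\le\min(1,\beta_1-\beta_0)$. Let $\tau(v)$ be the first time at which $\|\theta^v(t)-\theta^v(0)\|_2=\delta$; every site has such a time. We call $v$ *intact* while $t\le\tau(v)$.

The *star* of $v$ consists of $v$ and its neighbors. At an intact site, the full conditional probabilities of both spin values are bounded below. There is therefore a constant $\kappa>0$ such that every pattern on a wholly intact star has probability at least $2\kappa$.

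Call $v$ *regular* at time $t$ if every pattern on its star has probability at least $\kappa$. Call $v$ a *source* if it is regular throughout $[0,\tau(v)]$.

**LEMMA 5.** *The number $N_0$ of sources is at most $CT^2$. If $v$ is not a source, then the minimum $\tau^-(v)$ of $\tau$ over its neighbors is less than $\tau(v)$, and some event $F_v$ on its star satisfies*

$$
\int_{\tau^-(v)}^{\tau(v)}\Big|\frac{d}{dt}\Pr\nolimits_t(F_v)\Big|\,dt\ge\kappa.\tag{9}
$$

PROOF. Let $I$ be a set of mutually nonadjacent regular sites. Their spins are independent given the others, so

$$
1\ge E_t\operatorname{var}_t(U|\omega_{I^c})=\sum_{v\in I}E_t\Big[\operatorname{var}_t(\omega_v|\omega_{-v})\Big(\dot\theta_v+\sum_{u\sim v}\dot\theta_{uv}\omega_u\Big)^2\Big].
$$

For some pattern of the neighbors of $v$, the square is at least $\|\dot\theta^v\|_2^2$. Let $p_+,p_-\ge\kappa$ be the probabilities of the two extensions of this pattern to the star. Its probability times the conditional variance is $4p_+p_-/(p_++p_-)\ge2\kappa$. The sites can be divided into $2d+1$ nonadjacent classes, whence

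$$
\sum_{v\text{ regular}}\|\dot\theta^v\|_2^2\le(2d+1)/(2\kappa).
$$

Each source moves its parameters by $\delta$ while regular. The Cauchy–Schwarz inequality gives $\delta N_0\le CT\sqrt{N_0}$, which is the first claim.

If $v$ is not a source, some pattern $F_v$ on its star has probability below $\kappa$ at a time $t\le\tau(v)$. The star is not wholly intact then, so $\tau^-(v)<t$. At time $\tau^-(v)$ it is intact, and $F_v$ has probability at least $2\kappa$. This proves (9). □

By (8) and (9), a site $v$ that is not a source has a neighbor $u$ with $\tau(u)\le\tau(v)-2\kappa$. Following such neighbors, we reach a source within $T/(2\kappa)$ steps. This finite speed of propagation, reminiscent of Lieb and Robinson (1972), gives

$$
N\le N_0(1+T/\kappa)^d,\qquad\text{and hence}\qquad T\ge cN^{1/(d+2)}.\tag{10}
$$

The lower bounds in Theorem 1(a) and (c) follow. On a translation-invariant path all the $\tau(v)$ are equal. Every site is then a source, and $T\ge c\sqrt N$.

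### 4.2 The Disordered Phase

When $\beta_0<\beta_c$, intact spins cannot carry a signal far. Fix a site as origin, and call the set of sites at distance $j$ from it *layer $j$*.

**LEMMA 6.** *Let $\beta_0<\beta_c$. If $\delta$ is a sufficiently small constant, there is an integer $\ell\le C\log N$ with the following property. Suppose layers $i+1,\dots,i+\ell$ are intact at time $t$. If $F$ depends only on layers up to $i+1$, and $F'$ only on layers from $i+\ell$ onward, then $|\operatorname{cov}_t(1_F,1_{F'})|\le1/N$.*

No assumption is made about the parameters elsewhere. The proof is in Section A.4. We now deduce the lower bound in Theorem 1(b), using this $\ell$ and new values of $R$ and $M$.

*Layers and windows.* Suppose $2R+3\le L$. Choose $M\ge cN/R^d$ origins at mutual distances at least $2R+3$, and consider layers $0,\dots,R$ about each. For a given origin, let $\tau_j$ be the minimum of $\tau$ on layer $j$, with $\tau_{-1}=\infty$.

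If layer $j$ contains no source, apply Lemma 5 to a site attaining $\tau_j$. Its earlier neighbor must lie in layer $j-1$ or $j+1$. We obtain a nonempty *window*

$$
\big(\min(\tau_{j-1},\tau_{j+1}),\ \tau_j\big)
$$

and an event $F_j$, depending on layers $j-1,j,j+1$, whose probability varies by at least $\kappa$ over that window.

*Runs and walls.* The layers without sources form at most $N_0+M$ maximal runs in all. Within a run, $\tau_j\le\tau_{j-1}$ forces $\tau_{j+1}<\tau_j$. Each run therefore consists of a *rising* part, where $\tau_j>\tau_{j-1}$, followed by a *falling* part, where $\tau_j>\tau_{j+1}$.

Discard the last $\ell$ layers of each rising part and the first $\ell$ of each falling part, or the whole part if it is shorter. Let $N_1$ be the total number of layers retained. Each retained layer has an adjacent *wall* of $\ell$ layers from its own run that are intact throughout its window. The wall is on the outer side of a rising layer and on the inner side of a falling layer.

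*Simultaneous changes.* Call a retained layer *active* during its window. At any time, a run has at most one active rising layer and at most one active falling layer.

The events of any two active rising layers are separated by a wall as in Lemma 6, whether or not they have the same origin. The same holds for the active falling layers after we set aside the outermost one about each origin. Indeed, each remaining event is enclosed by the wall of the next active falling layer outward.

For each of these two families of at most $N$ events, the covariance matrix has norm at most 2. Since $\operatorname{var}_t(U)=1$, the sum of $\operatorname{cov}_t(1_{F_j},U)^2$ over either family is at most 2. Using (8) for the layers set aside, we obtain

$$
\sum_{\text{active layers}}\Big|\frac{d}{dt}\Pr\nolimits_t(F_j)\Big|\le M+2\sqrt{2N_1}.
$$

Integration gives $\kappa N_1\le T(M+3\sqrt{N_1})$, so $N_1\le C(MT+T^2)$.

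*Counting.* Every layer contains a source, is discarded or is retained. Also, $T\ge\ell$ for large $L$, by (10). Therefore

$$
MR\le N_0+2\ell(N_0+M)+N_1\le C_1(\ell T^2+MT),
$$

where $C_1$ does not depend on $R$. Take $R=\lceil2C_1T\rceil$. If $2R+3>L$, then $T\ge cL$ and we are done. Otherwise $MR\le2C_1\ell T^2$, and $M\ge cN/R^d$ yields $N\le C\ell T^{d+1}$. This completes the proof of Theorem 1.

## 5. SUMMARY AND FURTHER RESEARCH

For the Ising model, the freedom to choose the path reduces the variance by a power of the number of sites, but it cannot make the variance bounded. The attainable power depends on whether distant spins are correlated at the endpoints. Long-range order, usually regarded as an obstacle to simulation, shortens the optimal path.

These conclusions concern the independent-draw criterion of Gelman and Meng. Like their unrestricted optimum, our paths use unknown constants, here the $y_i$ and $\theta_\emptyset(t)$. They also pass through strongly bimodal distributions. The lower bounds hold even when such knowledge and exact draws are free, whereas the upper bounds do not by themselves give a fast algorithm.

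We have not determined whether the logarithms in Theorem 1(b) and (c) are needed. At the critical point in $d\ge3$, bounds (5) and (10) place the exponent between $1/(d+2)$ and $1/(d+1)$, and we do not know its value. For practice, the most useful next step would be to find the optimal error when the cost of each draw is counted.

## APPENDIX

### A.1 Proof of Lemma 2

By symmetry we treat only the upper signs. Put $B=M\varepsilon$.

*Choice of weights.* Let $H_A$ be the event that $\omega$ is constant on each $S_i'$ with $i\in A$ and on each $S_i$ with $i\notin A$. Put $g(A)=P(H_A)$. Conditioning on $H_A$ gives another zero-field ferromagnet.

The indicator of constancy on a connected set is $\prod_{uv}(1+\omega_u\omega_v)/2$, a nonnegative combination of products of spins. By (F1), such indicators are nonnegatively correlated given $H_A$. Thus $g(A\cup\{i\})/g(A)$ is nondecreasing in $A\subset[M]\setminus\{i\}$.

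Following Shapley's (1971) construction for convex games, set $y_i=g([i])/g([i-1])$. Adding the elements of $A$ in increasing order gives

$$
g(A)\le g(\emptyset)\prod_{i\in A}y_i,
$$

with equality for $A=\emptyset$ and $A=[M]$. Under (3), the probability of $\Omega_A$ is proportional to $w(A)e^{h|A|}$, where

$$
w(A)=\frac{2P(\Omega_A)}{g(\emptyset)\prod_{i\in A}y_i}\le2P(\Omega_A|H_A).\tag{11}
$$

Equality again holds at the two extremes.

*Bounds on the weights.* Let $\phi_A$ be the random-cluster measure of $P(\cdot|H_A)$. By (F2) it dominates $\phi$, and

$$
2P(\Omega_A|H_A)=E_{\phi_A}\big[2^{1-K}\,1\{A\text{ is a union of classes}\}\big].
$$

Both $K$ and the indicator decrease when edges are opened. At the two extremes the indicator is 1, so domination and Jensen's inequality give

$$
e^{-B}\le w(\emptyset),\,w([M])\le1.\tag{12}
$$

For any other $A$ the indicator forces $K\ge2$. Hence

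$$
\sum_{A\ne\emptyset,[M]}w(A)\le\tfrac12E_\phi(2^K-2)\le e^B-1.\tag{13}
$$

We also need crude bounds for the tails. Constant patterns are the most probable, so $2^{-m}\le y_i\le1$. For the same reason, $P(\Omega_A)\le P(\Omega_\emptyset)$ and $P(\Omega_A)\le2^{m(M-|A|)}P(\Omega_{[M]})$. Therefore

$$
w(A)\le2^{m|A|}w(\emptyset),\qquad w(A)\le2^{m(M-|A|)}w([M]).\tag{14}
$$

*The length.* Bounds (12)–(14) are symmetric under complementation of $A$, so it suffices to bound the part of (4) with $h\le0$. Put

$$
\psi(h)=\log\sum_A\frac{w(A)}{w(\emptyset)}e^{h|A|}.
$$

This function is nonnegative and convex, with $0\le\psi'\le M$. By (12)–(14),

$$
\psi(h)\le\min\big(2B+e^{Mh},\ Me^{m+h}\big),\qquad h\le0.\tag{15}
$$

Let $b_j=2^j\max(\varepsilon,1/M)$ for $j\ge0$. By (2), the length over $[-b_0,0]$ is at most $\sqrt{B+1}$. The squared length over $[-2b_j,-b_j]$ is at most $b_j\psi'(-b_j)\le2\psi(-b_j/2)$.

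At most $C\log(2m/\varepsilon)$ indices satisfy $b_j\le4[m+\log(1/\varepsilon)]$. For each of them, the first bound in (15) gives length at most $2\sqrt B+\sqrt2\exp(-2^j/4)$. For the other indices, the second bound gives length at most $\sqrt{2B}\,e^{-b_j/8}$, with $b_j\ge4$. Summing proves the lemma. □

### A.2 Proof of Lemma 3

We have $K-1\le\sum_{i<M}1_{G_i}$. The boxes $\Lambda_{4R}(x_i)$ can be divided into $J=J(d)$ families of pairwise disjoint boxes. Hölder's inequality across families, followed by (6) within each, gives

$$
E_\phi2^{K-1}\le(1+2^J\eta)^{M/J}\le e^{CM\eta}.
$$

It remains to verify (6) for $\beta>\beta_c$. We may assume that $r$ exceeds a large constant.

Let $d\ge3$. Put $k_0=\lfloor r/d\rfloor$ and $k_{j+1}=\min(2k_j,R)$, stopping on reaching $R$. Consider the boxes $\Lambda_{k_j}(x_i)$, the boxes $\Lambda_{k_j}(x_{i+1})$ and the box $\Lambda_{2R}(x_i)$. Their doubles lie in $\Lambda_{4R}(x_i)$. By (F3), all are good except with conditional probability at most $Ce^{-cr}$.

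When all are good, the crossing cluster at each scale lies in the crossing cluster at the next. The two clusters at scale $R$ both lie in that of $\Lambda_{2R}(x_i)$. Since the smallest boxes are inside $S_i$ and $S_{i+1}$, the event $G_i$ fails.

Let $d=2$, and define $\rho(e)$ as in Section 3.5. On $G_i$, the two centers remain disconnected in $\Lambda_{4R}(x_i)$ even after all edges inside $S_i$ and inside $S_{i+1}$ are opened. They are then separated by a dual circuit, possibly passing through the outer face. This circuit crosses the segment between the centers at an edge $e$ with $\rho(e)\ge r$.

Put $k=\lfloor\rho(e)/2\rfloor$, and let $\Lambda(e)$ be the box of radius $k$ about an endpoint of $e$ attaining $\rho(e)$. This box contains neither center, so the circuit must leave it. Thus

$$
G_i\subset\bigcup_e\{\text{a dual path joins }e\text{ to the boundary of }\Lambda(e)\},\tag{16}
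$$

where $e$ ranges over the edges of the segment with $\rho(e)\ge r$. By (F4), applied at $\min(\beta,\beta_c+1)$, the conditional probability of this union is at most $C\sum_{\rho\ge r}\rho e^{-c\rho}$. The claim follows on decreasing $c$. □

### A.3 Proof of Lemma 4

If $\rho(e)\ge\ell$, then $a_e\le1/2$ and $a_ek\ge\ell/6$. Every edge $e'$ in $\Lambda(e)$ satisfies $2a_e/3\le a_{e'}\le2a_e$. By (F4), each event in (16) has conditional probability at most $CRe^{-\ell/9}\le CRN^{-5}$. There are at most $R$ such events, which proves the first claim.

For the second, write $\omega_e$ for the product of the spins at the ends of $e$. Applying (2) to the straight path gives

$$
D(P_{\beta_c},P^*)^2\le\sum_ea_e\big(E^*\omega_e-E_{\beta_c}\omega_e\big).\tag{17}
$$

We show that each difference is at most $Ca_e\log N$. This is immediate if $\rho(e)<\ell$, so suppose $\rho(e)\ge\ell$ and put $\beta'=\beta_c+2a_e$.

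Let $u^+$ and $u^0$ be the means of $\omega_e$ in $\Lambda(e)$ at $\beta'$, with plus and free boundary conditions. By (F1), $E^*\omega_e\le u^+$ and $u^0\le u(\beta')$.

By (F4), under the free random-cluster measure an open circuit surrounds $e$ with probability at least $1-N^{-4}$. Given the outermost such circuit, its interior has wired boundary conditions, and (F1) shows that the conditional mean of $\omega_e$ is at least $u^+$. The mean of $\omega_e$ given any edge configuration is nonnegative. Hence $u^0\ge(1-N^{-4})u^+$. Since $a_e\ge c(\log N)/R$, (F5) gives

$$
E^*\omega_e\le u(\beta')+N^{-4}\le u(\beta_c)+Ca_e\log N.
$$

On the critical torus all edges have the same mean. Convexity of the log normalizing constant on $[\beta_c-1/R,\beta_c]$, together with (F5), gives

$$
E_{\beta_c}\omega_e\ge u(\beta_c-1/R)-CR/L\ge u(\beta_c)-C(\log^2N)/R.
$$

Here we used that $R^2$ is of order $L\log^2N$. The last error term is also at most $Ca_e\log N$.

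Finally,

$$
\sum_ea_e^2\le CM\sum_{\rho=0}^R\frac{(\rho+1)\ell^2}{(\ell+\rho)^2}\le CM\log^3N,
$$

so the right side of (17) is at most $CM\log^4N$. □

### A.4 Proof of Lemma 6

We combine (F6) with the block comparison method of Dobrushin and Shlosman (1985). By the *transport distance* between two spin distributions we mean the least expected number of disagreements over all couplings. Put $\gamma=\beta_0\chi(\beta_0)+1$ and $k=\lceil8d\gamma\rceil$, and let $Q$ be a cube with $k$ sites on a side.

Under $P_{\beta_0}$, changing one spin of the outer boundary $\partial Q$ changes the field at one site of $Q$ by $2\beta_0$. The two conditional laws in $Q$ are stochastically ordered. Their transport distance is therefore half the sum of the changes in the mean spins, which is at most $\beta_0\chi(\beta_0)$ by (F6).

Choose $\delta$ so small that, whenever $Q$ is intact, each conditional law in $Q$ is within $1/(2k^d)$ in total variation of its initial value. By the triangle inequality, two conditional laws in an intact cube then have transport distance at most $\gamma$ times the number of boundary disagreements.

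Let $\Gamma$ consist of layers $i+2,\dots,i+\ell-1$, and let $W$ be a middle layer. Give each site the weight

$$
\alpha_x=2^{-\operatorname{dist}(x,W)/[d(k+1)]}.
$$

These weights vary by at most a factor of 2 on any set $Q\cup\partial Q$. Condition the model at time $t$ on two arbitrary configurations outside $\Gamma$. Couple the resulting laws so as to minimize $\sum_x\alpha_x\pi_x$, where $\pi_x$ is the probability of disagreement at $x$.

For a cube $Q\subset\Gamma$, resampling both copies in $Q$ with an optimal transport coupling gives another coupling of the same laws. By minimality,

$$
\sum_{x\in Q}\alpha_x\pi_x\le2\gamma\sum_{y\in\partial Q}\alpha_y\pi_y.
$$

Sum this over all such cubes. A site lies in $\partial Q$ for at most $2dk^{d-1}$ of them. For large $\ell$, each site in the set $V$ of sites within distance $\ell/4$ of $W$ lies in $k^d$ of them. Thus

$$
\sum_{x\in V}\alpha_x\pi_x\le\frac{4d\gamma}{k}\sum_x\alpha_x\pi_x\le\frac12\sum_x\alpha_x\pi_x.
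$$

It follows that

$$
\sum_{x\in W}\pi_x\le\sum_{x\notin V}\alpha_x\le N2^{-\ell/[4d(k+1)]}\le1/N
$$

when $\ell=\lceil C\log N\rceil$ with $C$ large enough.

The event $F'$ depends only on spins outside $\Gamma$. Conditioning on it therefore changes the law of $\omega_W$ by at most $1/N$ in total variation. By the Markov property, $F$ and $F'$ are independent given $\omega_W$. Hence $|\Pr_t(F|F')-\Pr_t(F)|\le1/N$, which proves the lemma. □
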